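\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the localization factor of shearlet frames:\\ polynomial versus exponential growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard recovery guarantees for compressed sensing with a redundant frame depend on its localization factor $\eta_s$, where $s$ is the sparsity. For shearlets, the available estimate of $\eta_s$ uses the lower frame bounds of finite subfamilies, which may be exponentially small. We ask whether these bounds really govern the localization factor.

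For bandlimited Parseval shearlet frames whose windows have a flat top, we show that they do not. The worst lower frame bound of $s$ shearlets is always $e^{-\Theta(s)}$, uniformly in the scale. Nevertheless, for Meyer windows, and for all piecewise analytic windows, $\eta_s$ equals $s^{3/2}$ up to logarithmic factors. No choice of windows makes $\eta_s$ bounded. For $C^\infty$ windows, the best general estimate is $e^{o(s)}$.

This growth affects the number of measurements. If Fourier samples of bandwidth $4^J$ are drawn according to the local coherence, then $s^42^J$ samples are necessary and sufficient for the restricted isometry property on combinations of $s$ Meyer shearlets, up to logarithmic factors. For piecewise rational windows, an explicit different density reduces this number to the optimal $s2^J$.
\end{abstract}

\section{Introduction}

\subsection{Compressed sensing and redundant frames}

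Compressed sensing recovers a signal from few linear measurements by exploiting a sparse representation. In imaging, the measurements are often samples of the Fourier transform, and the sparsifying system is often redundant. The standard guarantee for this situation is due to Krahmer, Needell and Ward \cite[Corollary 2.9]{KNW}. For a finite Parseval frame $\{\psi_\lambda\}_\lambda$ with analysis operator $D$, it asks for
\begin{equation}\label{eq:knw}
m\gtrsim \eta_s^2\,\|\omega\|_2^2\,s\cdot(\text{log factors})
\end{equation}
samples, drawn with probabilities proportional to $\omega^2$. Here $\omega$ is a bound for the local coherence, and
\begin{equation}\label{eq:eta}
\eta_s=\sup\Big\{\frac{\|Dg\|_1}{\sqrt s}:\ |\Delta|=s,\ g\in\Span\{\psi_\lambda\}_{\lambda\in\Delta},\ \|g\|_2=1\Big\}
\end{equation}
is the \emph{localization factor}. The proof shows that \eqref{eq:knw} implies the restricted isometry property adapted to $D$ \cite{CENR}. Localization factors also enter the infinite-dimensional results of \cite{Poon,AS}.

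For an orthonormal basis, $\eta_s=1$. In \cite{KNW}, the factor is estimated for harmonic frames of small redundancy and for redundant Haar frames, and its estimation for dictionaries of practical interest is posed as a problem.

\subsection{Localization factors and lower frame bounds for shearlets}

Alberti, Felisi and G\"uleken \cite{AFG} examined \eqref{eq:knw} for cone-adapted shearlets. They found that $\|\omega\|_2^2\approx 2^J$ at bandwidth $4^J$. For well-localized frames, they also proved that
\begin{equation}\label{eq:afg}
\eta_s\lesssim s\,A_s^{-1/2},\qquad A_s=\inf_{|\Delta|=s}A_\Delta,
\end{equation}
where $A_\Delta$ is the optimal lower frame bound of $\{\psi_\lambda\}_{\lambda\in\Delta}$ in its span. In view of the one-dimensional estimates of \cite{CL}, they observed that this route may give bounds that are exponential both in the finest scale and in the number of translates. Their comparison with wavelets is therefore carried out under the best-case assumption $\eta_s\approx1$.

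To our knowledge, it has not been shown for any standard shearlet frame that $\eta_s$ is finite for all $s$, nor that it is unbounded in $s$. The closest result on $A_\Delta$ is the linear independence of certain compactly supported shearlets \cite{MP}.

Estimate \eqref{eq:afg} suggests a question. A small value of $A_\Delta$ means that a few shearlets nearly cancel, whereas $\eta_s$ measures how widely the remainder is spread. \emph{Does the first quantity really determine the second, and if not, what does?}

\subsection{Main contributions}

We consider bandlimited Parseval frames built as in \cite{GL} from a radial window $W$ and an angular window $V$. We assume throughout that $V=1$ near the origin.

The lower frame bounds behave in the same way for all windows: $A_s=e^{-\Theta(s)}$, with no dependence on the scale (Theorem~\ref{thm:A}). The localization factor, by contrast, depends strongly on the windows. Our main result, Theorem~\ref{thm:main}, states that for piecewise analytic windows, such as the usual Meyer windows,
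\[
s^{3/2}\lesssim\eta_s\lesssim s^{3/2}\log^4(2s).
\]
The exponent does not depend on the order of smoothness. It comes from the corners of the frequency tiles: a combination of $s$ shearlets placed end to end can concentrate its spectrum on a fraction $s^{-4}$ of its tile.

For arbitrary windows $\eta_s\gtrsim s^{1/4}$, so the case $\eta_s\approx1$ never occurs. For $C^\infty$ windows $\eta_s=e^{o(s)}$, and this cannot be improved (Theorem~\ref{thm:general}). In particular, rapid decay of the shearlets does not yield a polynomial bound.

We then turn to Fourier sampling (Theorem~\ref{thm:rip}). With the density prescribed by the local coherence, the restricted isometry property needs $m\gtrsim s^42^J$ samples. Thus the whole factor $\eta_s^2$ in \eqref{eq:knw} is necessary for this property, up to logarithms. For piecewise rational windows the loss can be avoided by sampling more densely near the lines along which the windows change formula. Then $m\approx s2^J$ samples suffice, again up to logarithms, and no sampling set does better. This is the count obtained in \cite{AFG} from the assumption $\eta_s\approx1$.

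The proofs use several known ideas about exponential sums. We rely on the inequalities of Tur\'an--Nazarov \cite{Naz} and of K\'os and Erd\'elyi \cite{Kos,Erd}, and on an averaging argument of Borwein and Erd\'elyi \cite{BE}. Reproducing filters for translation-invariant spaces come from adaptive denoising \cite{JN,Ost}. Clusters of frequencies are replaced by polynomials in \cite{CKPS}, and sampling densities that grow near the ends of an interval appear in \cite{CP,AKM}. The additional difficulty here is that overlapping tiles can cancel each other, and that their windows do not generate a finite-dimensional translation-invariant space.

\subsection{Structure of the paper}

Section~\ref{sec:frames} defines the frames and reduces the problem to a single tile. Section~\ref{sec:exp} proves the inequalities for exponential sums. Section~\ref{sec:loc} estimates $A_s$ and $\eta_s$, and Section~\ref{sec:rip} compares the two sampling densities. The appendices contain the published results that we use and the elementary geometry of the tiling.

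\section{Bandlimited shearlet frames}\label{sec:frames}

We write $e_y(\xi)=e^{-2\pi i\langle\xi,y\rangle}$ and $\hat f(\xi)=\int f(x)e_x(\xi)\,dx$, and we denote the inverse transform of $F$ by $\check F$. For a function $F$ on a set $S\subseteq\R^2$, let
\[
\|F\|_{A(S)}=\inf\{\|h\|_{L^1(\R^2)}:\ \hat h=F\text{ on }S\}.
\]
This norm dominates the supremum norm and is submultiplicative. It is invariant under modulations and affine changes of variables. The constants $C,c>0$ depend only on the windows and may change from line to line.

\subsection{Windows and shearlets}

\begin{definition}
Continuous functions $W\colon\R^2\to[0,1]$ and $V\colon\R\to[0,1]$ are \emph{admissible windows} if the following holds.
\begin{enumerate}
\item $W$ is supported in $\{\frac1{16}\le\|\xi\|_\infty\le\frac12\}$, and $\sum_{j\in\Z}W(4^{-j}\xi)^2=1$ for $\xi\ne0$. Moreover, $W(\xi)=W_0(|\xi_1|)$ for $|\xi_2|\le|\xi_1|/2$, for some function $W_0$ on $[0,\infty)$.
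\item $V$ is even, $\supp V\subset(-1,1)$, and $\sum_{\ell\in\Z}V(u-\ell)^2=1$.
\end{enumerate}
They are \emph{smooth} if $W,V\in C^\infty$. They are of \emph{Meyer type} if $W(\xi)=W_0(\|\xi\|_\infty)$ and $W_0,V$ are piecewise analytic. This means that there are finitely many knots, and that on each closed interval between knots the function extends analytically to a neighborhood of the interval. Windows of Meyer type are \emph{rational} if these extensions are rational functions.
\end{definition}

All windows below are admissible. We set
\[
a=\max\supp W_0\le\tfrac12,\qquad b=\max\supp V<1.
\]

\begin{remark}
Let $\mu(x)=x^4(35-84x+70x^2-20x^3)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. The usual Meyer windows are
\[
W_0(t)=\sin\vartheta(16t-1)\,\cos\vartheta(4t-1),\qquad V(u)=\cos\vartheta(3|u|-1),
\]
with $\vartheta=\frac\pi2\mu$. The choice $\vartheta=\frac\pi4+2\arctan\big((2\mu-1)\tan\frac\pi8\big)$ gives rational windows. In both cases, polynomials $\mu$ of higher degree give $W_0$ and $V$ any finite order of smoothness.
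\end{remark}

\begin{definition}
A \emph{tile} is either the symbol $o$ or a triple $\tau=(j,\ell,\iota)$ with $j\ge0$ and $\iota\in\{1,2\}$, where $|\ell|\le2^j$ if $\iota=1$ and $|\ell|<2^j$ if $\iota=2$. For $\iota=1$ let
\[
M_\tau\xi=(4^{-j}\xi_1,\ 2^{-j}\xi_2-\ell4^{-j}\xi_1),\qquad w_\tau(\xi)=W(4^{-j}\xi)\,V(2^j\xi_2/\xi_1-\ell).
\]
For $\iota=2$, exchange $\xi_1$ and $\xi_2$ in the formula for $M_\tau$ and in the argument of $V$. For the boundary tiles $\ell=\pm2^j$, make this exchange in the argument of $V$ on the cone $|\xi_2|>|\xi_1|$. Finally, let $M_o$ be the identity, and let $w_o(\xi)$ equal $1$ for $\|\xi\|_\infty\le\frac1{16}$ and $W(4\xi)$ otherwise. The \emph{shearlet} with index $\lambda=(\tau,k)$, $k\in\Z^2$, is given by
\[
\hat\psi_{\tau,k}(\xi)=|\det M_\tau|^{1/2}\,w_\tau(\xi)\,e_k(M_\tau\xi).
\]
Its \emph{center} is $M_\tau^Tk$ and its \emph{scale} is $j$. The tile $o$ has scale $-1$.
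\end{definition}

This is the construction of \cite{GL}, up to the choice of the translation lattice for the boundary tiles. The scale $j$ corresponds to the scale $2j$ in \cite{AFG}. We have $\sum_\tau w_\tau^2=1$ and $M_\tau(\supp w_\tau)\subseteq[-\frac12,\frac12]^2$, so the shearlets form a Parseval frame of $L^2(\R^2)$.

Two tiles, possibly equal, are \emph{neighbors} if the supports of their windows meet. The following facts are verified in Appendix~\ref{app:geom}.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] Each tile $\tau$ has at most $C$ neighbors $\tau'$, and they satisfy $\|M_{\tau'}M_\tau^{-1}\|\le C$.
\item[(ii)] For each $\tau$ there is an axis-parallel square $\Pi_\tau$ of side $\sigma=(1-b)/8$ such that $w_\tau=1$ on $M_\tau^{-1}\Pi_\tau$. All other windows vanish there.
\item[(iii)] For smooth windows and every $r$, the functions $w_\tau\circ M_\tau^{-1}$ are bounded in $C^r$, uniformly in $\tau$.
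\item[(iv)] For windows of Meyer type, there are $\rho>0$ and a family $\mathcal T$ of closed triangles with disjoint interiors, with the following properties. Each square $\Xi_J=\{\|\xi\|_\infty\le4^J/2\}$, $J\ge0$, is a union of $\asymp2^J$ triangles. Each $\supp w_\tau$ meets at most $C$ triangles. If it meets $T\in\mathcal T$, then $M_\tau T$ has area at least $c$ and diameter at most $\rho/16$. In this case every $w_{\tau'}\circ M_\tau^{-1}$ agrees on $M_\tau T$ with a function that is holomorphic and bounded by $C$ on the ball in $\C^2$ of radius $\rho$ about the centroid of $M_\tau T$.
\item[(v)] For rational windows and each $T\in\mathcal T$, there is a polynomial $Q_T$ with $|Q_T|\le C$ on $T$ and $\|1/Q_T\|_{A(T)}\le C$, such that every $Q_Tw_\tau$ agrees on $T$ with a polynomial of degree at most $C$.
\end{enumerate}
\end{lemma}

\subsection{Reduction to a single tile}\label{sub:tile}

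Let $g=\sum_{\lambda\in\Delta}c_\lambda\psi_\lambda$ with $|\Delta|=s$. Let $\Delta_\tau$ be the set of indices in $\Delta$ whose tile is a neighbor of $\tau$, and let $n_\tau=|\Delta_\tau|$. Then $\sum_\tau n_\tau\le Cs$. Define
\begin{equation}\label{eq:G}
G_\tau=|\det M_\tau|^{-1/2}(w_\tau\hat g)\circ M_\tau^{-1}=\sum_{\lambda\in\Delta_\tau}c_\lambda v_\lambda e_{y_\lambda},
\end{equation}
where, for $\lambda=(\tau',k)$,
\[
v_\lambda=|\det M_{\tau'}M_\tau^{-1}|^{1/2}(w_\tau w_{\tau'})\circ M_\tau^{-1},\qquad y_\lambda=(M_{\tau'}M_\tau^{-1})^Tk .
\]
We have $\|G_\tau\|_2\le\|g\|_2$ and $\langle g,\psi_{\tau,k}\rangle=\check G_\tau(k)$. Since $G_\tau$ is supported in $[-\frac12,\frac12]^2$, the function $\check G_\tau$ equals its convolution with a fixed Schwartz function. Hence
\begin{equation}\label{eq:upper}
\|Dg\|_1\le C\sum_\tau\|\check G_\tau\|_{L^1}.
\end{equation}
By Lemma~\ref{lem:geom}(ii), the trigonometric polynomial formed by the coefficients of one tile satisfies
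\begin{equation}\label{eq:plateau}
\Big\|\sum_{k:\,(\tau,k)\in\Delta}c_{\tau,k}e_k\Big\|_{L^2(\Pi_\tau)}\le\|g\|_2 .
\end{equation}

All our examples use one tile $\tau=(j,0,1)$, with $j\ge1$ arbitrary. In the coordinates $\zeta=M_\tau\xi$, its window is
\[
w(\zeta)=W_0(t)V(u),\qquad t=|\zeta_1|,\quad u=|\zeta_2/\zeta_1| .
\]
Note that $|\zeta_2|=tu\le ab<\frac12$ on $\supp w$, and that $d\zeta=t\,dt\,du$ in each quadrant.

Let $q$ be a $1$-periodic trigonometric polynomial of degree $d\le(s-1)/2$, and set
\begin{equation}\label{eq:F}
F(\zeta)=w(\zeta)q(\zeta_2).
\end{equation}
The coefficients of $q$ define a signal $g_q=\sum_{k=0}^{2d}c_k\psi_{\tau,(0,k)}$ with $|\hat g_q|=|\det M_\tau|^{1/2}|F\circ M_\tau|$ and $\|g_q\|_2=\|F\|_2$. On $\supp w_\tau$, only neighbors of $\tau$ contribute to the expansion $\hat g_q=\sum_\lambda\langle g_q,\psi_\lambda\rangle\hat\psi_\lambda$. Therefore $\|F\|_\infty\le C\|Dg_q\|_1$, which gives the criterion
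\begin{equation}\label{eq:lower}
\int_Z|F|^2\ge\tfrac13\|F\|_2^2>0\quad\Longrightarrow\quad\eta_s\ge c\,(s|Z|)^{-1/2}.
\end{equation}

\section{Inequalities for exponential sums}\label{sec:exp}

\subsection{Coefficients of sparse trigonometric polynomials}

Part (i) of the next lemma is a known consequence of the Tur\'an--Nazarov inequality, see \cite{FM}. Part (ii) shows that a coefficient can be very large only if its frequency belongs to a large cluster.

\begin{lemma}\label{lem:coef}
Let $n\ge2$, and let $K\subset\Z^2$ have at most $n$ elements. Suppose that $f=\sum_{k\in K}c_ke_k$ satisfies $\|f\|_{L^2(\Pi)}\le1$ for an axis-parallel square $\Pi$ of side $\sigma$. Then the following holds.
\begin{enumerate}
\item[(i)] $\sum_k|c_k|\le e^{Cn}$.
\item[(ii)] There are a partition $K=\bigcup_iK_i$ and numbers $r_i\ge\log n$ such that
\[
\sum_ir_i\le Cn\log n,\qquad\diam K_i\le4r_i,\qquad|c_k|\le e^{Cr_i}\quad(k\in K_i).
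\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q$ be a univariate trigonometric polynomial with at most $n$ terms, and let $I$ be an interval of length $\sigma$. On at least half of $I$ we have $|q|^2\le2\sigma^{-1}\int_I|q|^2$. Theorem~\ref{thm:naz} then gives $\int_0^1|q|^2\le e^{Cn}\int_I|q|^2$. Applying this in each variable in turn yields $\sum_k|c_k|^2\le e^{Cn}$, and (i) follows.

(ii) Let $L=4\sigma^{-1}\log n$. For $k\in K$, let $m_k\ge1$ be the largest integer $m$ such that the closed disc $B(k,Lm)$ contains at least $m$ points of $K$. We claim that
\begin{equation}\label{eq:ck}
|c_k|\le e^{CLm_k}.
\end{equation}
After a modulation we may assume that $k=0$. List $K$ as $k_1=0,k_2,\dots$ by increasing length. By maximality, $|k_i|>Li$ for $i>m_k$. For $i\ge2$, choose $h_i$ parallel to $k_i$, with
\[
|h_i|=\min\Big\{\frac1{2|k_i|},\frac\sigma{8n}\Big\}\quad(i\le m_k),\qquad|h_i|=\frac1{2|k_i|}\quad(i>m_k).
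\]
Then $\sum_i|h_i|\le\sigma/8+(\log n)/(2L)=\sigma/4$.

Set $\theta_i=e_{k_i}(h_i)$. The operator $f\mapsto(f(\cdot+h_i)-\theta_if)/(1-\theta_i)$ fixes constants and annihilates $e_{k_i}$. Its two coefficients have total modulus $1/\sin(\pi|h_i||k_i|)$. This equals $1$ for $i>m_k$. It is at most $4n/\sigma$ for $i\le m_k$, because $|k_i|\ge1$. The product of these operators maps $f$ to the constant $c_0$. Taking the $L^2$ norm over the square of side $\sigma/2$ concentric with $\Pi$, we obtain $\frac\sigma2|c_0|\le(4n/\sigma)^{m_k}$. This proves \eqref{eq:ck}.

Now go through the discs $B(k,Lm_k)$ by decreasing radius, and select each one that is disjoint from those already selected. Let $r_i$ be the selected radii. Every disc meets a selected disc that is at least as large, and we put its center in the corresponding set $K_i$. This gives the bounds on $\diam K_i$ and on $c_k$. The selected discs are disjoint and the $i$-th contains at least $r_i/L$ points of $K$, so $\sum_ir_i\le Ln$.
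\end{proof}

\subsection{Exponential polynomials on a triangle}

By an \emph{exponential space of order $\nu$} we mean a space
\[
E=\Big\{\sum_iP_ie_{y_i}:\ P_i\text{ is a polynomial on $\R^2$ of degree less than }d_i\Big\},
\]
with fixed $y_i\in\R^2$ and $\sum_id_i\le\nu$. It is invariant under translations. The restriction $f(t)=P(z+tv)$ of $P\in E$ to a line is a locally uniform limit of sums of $\nu$ exponentials with real frequencies. Thus Theorem~\ref{thm:kos} gives, for every interval $I$,
\begin{equation}\label{eq:kos}
\sup_I|f|^2\le C\nu^2|I|^{-1}\int_I|f|^2 .
\end{equation}
Translation invariance turns such pointwise bounds into bounds in the norm of $A(S)$, with the same constant.

\begin{lemma}\label{lem:filter}
Let $S,S',\Gamma\subset\R^2$ be compact, with $S+\Gamma\subseteq S'$. If $|P(0)|\le K\|P\|_{L^2(\Gamma)}$ for all $P\in E$, then $\|P\|_{A(S)}\le K\|P\|_{L^2(S')}$ for all $P\in E$.
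\end{lemma}

\begin{proof}
There is $\varphi\in L^2(\Gamma)$ with $\|\varphi\|_2\le K$ and $P(0)=\int_\Gamma\varphi P$ for all $P\in E$. Applying this identity to translates of $P$ gives
\[
P(\zeta)=\int_\Gamma\varphi(z)\,(1_{S'}P)(\zeta+z)\,dz,\qquad\zeta\in S.
\]
The right-hand side is a convolution of two $L^2$ functions. By Plancherel's theorem and the Cauchy--Schwarz inequality, its inverse Fourier transform has $L^1$ norm at most $K\|P\|_{L^2(S')}$.
\end{proof}

Let $T$ be a triangle with barycentric coordinates $\beta_0,\beta_1,\beta_2$. The set $T^\delta=\{\beta_0,\beta_1,\beta_2\ge-\delta\}$ is the dilate of $T$ by the factor $1+3\delta$ about its centroid. We fix smooth, compactly supported functions $\chi_0,\chi_1,\chi_2$ of the barycentric coordinates such that
\begin{equation}\label{eq:pou}
\supp\chi_i\subset\{\beta_i>\tfrac14\},\qquad\chi_0+\chi_1+\chi_2=1\text{ on }T.
\end{equation}
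For $L\ge2$, the lines $\beta_i=2^{-l}$, with $0\le i\le2$ and $2\le l\le L$, cut $T$ into convex polygons. We call them the \emph{cells of depth $L$}. On each cell some $\beta_i$ is at least $\frac14$, so there are at most $3L^2$ cells.

\begin{lemma}\label{lem:triangle}
Let $E$ be an exponential space of order $\nu$, and let $P\in E$. The following holds with absolute constants.
\begin{enumerate}
\item[(i)] $\|P\|_{L^2(T^\delta)}\le Ce^{C\nu^2\delta}\|P\|_{L^2(T)}$ for $0\le\delta\le1$.
\item[(ii)] $\|P\|_{A(T)}\le C\nu^2|T|^{-1/2}\|P\|_{L^2(T)}$.
\item[(iii)] If $Y$ is a cell of depth $L$ and $\delta=2^{-L}$, then $\|P\|_{A(Y)}\le C(\dim E/|Y|)^{1/2}\|P\|_{L^2(T^\delta)}$.
\end{enumerate}
\end{lemma}

Sharp one-dimensional growth estimates of the kind in (i) are proved in \cite{Zhang}. The crude form above is enough for our purposes.

\begin{proof}
By affine invariance, we may use $(\beta_1,\beta_2)$ as Cartesian coordinates.

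(i) Let $z$ be the centroid. For $\zeta\in\partial T$, let $f(t)=P(z+t(\zeta-z))$ and $H(t)=\int_{1/2}^t|f|^2$. By \eqref{eq:kos}, $H'(t)\le C\nu^2H(t)$ for $t\ge1$. Hence
\[
\int_1^{1+3\delta}|f|^2\,t\,dt\le4e^{C\nu^2\delta}H(1)\le8e^{C\nu^2\delta}\int_0^1|f|^2\,t\,dt .
\]
Area measure is the product of $t\,dt$ and a measure on $\partial T$, so it remains to integrate in $\zeta$.

(ii) Let $\Gamma=[0,\frac18]^2$. Using \eqref{eq:kos} in each variable gives $|P(0)|\le C\nu^2\|P\|_{L^2(\Gamma)}$. The set $S=T\cap\{\beta_0\ge\frac14\}$ satisfies $S+\Gamma\subseteq T$. By Lemma~\ref{lem:filter}, $\|\chi_0P\|_{A(T)}\le C\nu^2\|P\|_{L^2(T)}$. The same holds for $\chi_1$ and $\chi_2$ by symmetry, and we sum using \eqref{eq:pou}.

(iii) We may assume that $\beta_0\ge\frac14$ on $Y$. Then $Y\subseteq I_1\times I_2$, where each $I_i$ is $[0,\delta]$, an interval $[2^{-l-1},2^{-l}]$, or $[\frac14,1]$. Let $\Gamma_0=[0,|I_1|/8]\times[0,|I_2|/8]$, and let $\{\phi_i\}$ be an orthonormal basis of $E$ in $L^2(\Gamma_0)$. The function $\sum_i|\phi_i|^2$ has integral $\dim E$, so it is at most $\dim E/|\Gamma_0|$ at some point $z\in\Gamma_0$.

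By translation invariance, the hypothesis of Lemma~\ref{lem:filter} holds with $\Gamma=\Gamma_0-z$ and
\[
K^2=\dim E/|\Gamma_0|\le64\dim E/|Y| .
\]
On $Y+\Gamma$ we have $\beta_i\ge\min I_i-|I_i|/8\ge-\delta$ for $i=1,2$, and $\beta_0\ge\frac14-\frac3{16}$. Thus $Y+\Gamma\subseteq T^\delta$, as required.
\end{proof}

\section{Localization factor for bandlimited shearlets}\label{sec:loc}

\subsection{Lower frame bounds of finite subfamilies}

\begin{theorem}\label{thm:A}
For all admissible windows, every finite family of shearlets is linearly independent, and
\[
e^{-Cs}\le A_s\le Ce^{-cs},\qquad s\ge1.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:plateau} and Lemma~\ref{lem:coef}(i), $\sum_{\lambda\in\Delta}|c_\lambda|\le e^{Cs}\|g\|_2$. This proves independence. It follows that $A_\Delta$ is the minimum of $\|g\|_2^2/\sum_\lambda|c_\lambda|^2$, and that this minimum is at least $e^{-Cs}$.

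Conversely, take $q(x)=\sin^{2d}(\pi x)$ in \eqref{eq:F}, with $d=\lfloor(s-1)/2\rfloor$. Then $\|g_q\|_2^2\le\sin^{4d}(\pi ab)$, while $1=q(\frac12)^2\le s\sum_k|c_k|^2$. Since $ab<\frac12$, we obtain $A_s\le s\sin^{4d}(\pi ab)\le Ce^{-cs}$.
\end{proof}

Thus the right-hand side of \eqref{eq:afg} is finite but always exponentially large.

\subsection{Arbitrary windows and smooth windows}

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(i)] For all admissible windows, $\eta_s\ge cs^{1/4}$.
\item[(ii)] For smooth windows, $\eta_s$ is finite and $\log\eta_s=o(s)$.
\item[(iii)] For every sequence $\varepsilon_s\to0$, there are smooth windows such that $\eta_s\ge e^{\varepsilon_ss}$ for infinitely many $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\|Dg\|_1\ge\|g\|_2$, we may assume that $s$ is large. Let $n\ge1$. We first concentrate $F$ in the variable $\zeta_1$ by means of a function of $\zeta_2$. Set
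\[
\Lambda(x)=\log\int(t/a)^xW_0(t)^2\,t\,dt,\qquad x\ge0 .
\]
Then $\Lambda'(x)$ and $\Lambda''(x)$ are the mean and the variance of $\log(t/a)$ under the probability density proportional to the integrand. Since $-\log8\le\Lambda'\le0$, there is $x\in[4n,8n]$ with $\Lambda''(x)\le C/n$. Let $d=\lceil x/4\rceil$. Replacing $x$ by $4d$ multiplies the probability density by at most $8^4$.

For $F_0=w\,\zeta_2^{2d}$, the measure $|F_0|^2d\zeta$ is a product measure in $(t,u)$. Therefore, for some $t_0\in[\frac1{16},a]$,
\begin{equation}\label{eq:var}
\int(t-t_0)^2|F_0|^2\,d\zeta\le Cn^{-1}\|F_0\|_2^2 .
\end{equation}
For $|\zeta_2|\le\frac12$ we have $\zeta_2^{2d}=\phi(\sin^2\pi\zeta_2)$, where $\phi(y)=(\pi^{-1}\arcsin\sqrt y)^{2d}$. The Taylor coefficients of $\phi$ are nonnegative, with sum at most $1$. Truncating the series at degree $C_1n$ gives a trigonometric polynomial $q_1$ that differs from $\zeta_2^{2d}$ by at most $\sin^{2C_1n}(\pi ab)$ on $\supp w$. Since $\|F_0\|_2\ge e^{-Cn}$, for a large constant $C_1$ the function $F_1=wq_1$ satisfies $\|F_1-F_0\|_2\le\|F_0\|_2/(2n)$. Hence \eqref{eq:var} also holds for $F_1$.

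Next we concentrate in $\zeta_2$. The kernel $\kappa(x)=(\sin\pi nx/\sin\pi x)^2$ satisfies $\int_0^1\kappa^2\ge cn^3$ and $\int_0^1\kappa(x)^2\sin^2(\pi x)\,dx\le n$. For $F=F_1\,\kappa(\zeta_2-\theta)$, the inequality
\[
\int\big[n(t-t_0)^2+n^2\sin^2\pi(\zeta_2-\theta)\big]|F|^2\,d\zeta\le C\|F\|_2^2
\]
thus holds after integration over $\theta\in[0,1]$. So it holds for some $\theta$. By Markov's inequality, half of $\int|F|^2$ is then carried by a set of area at most $Cn^{-3/2}$. The trigonometric polynomial in $F$ has degree at most $(C_1+1)n$. We can therefore take $n\asymp s$ in \eqref{eq:lower}, which gives $\eta_s\ge cs^{1/4}$.

(ii) Let $\|g\|_2=1$ and $r\ge1$. By Lemma~\ref{lem:geom}(i) and (iii), $\int_{|x|>R}|\check v_\lambda|\le C_rR^{-r}$. We also know that $\sum_\lambda|c_\lambda|\le e^{Cs}$. We use the Cauchy--Schwarz inequality on $\bigcup_\lambda B(y_\lambda,R)$, and \eqref{eq:G} on its complement, to get
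\[
\|\check G_\tau\|_1\le\sqrt{\pi s}\,R+C_re^{Cs}R^{-r}.
\]
Take $R=e^{Cs/r}$. At most $Cs$ terms of \eqref{eq:upper} are nonzero, so $\eta_s\le C_rse^{Cs/r}$, with $C$ independent of $r$.

(iii) Fix smooth admissible windows $W$ and $V_0$ with $\supp V_0\subseteq[-0.6,0.6]$. Fix also a nonzero $\phi\in C_c^\infty((-1,0))$ with $0\le\phi\le\frac12$. Let $b_i=0.8-0.1\cdot2^{-i}$ for $i\ge0$. For an increasing sequence $N_i\ge2/(b_i-b_{i-1})$, to be chosen, set
\[
V_1(u)=\sum_{i\ge1}N_i^{-i}\phi\big(N_i(u-b_i)\big),\qquad V(u)=V_0(u)\sqrt{1-V_1(1-|u|)^2}+V_1(|u|).
\]
The series converges in every $C^r$, and its terms have disjoint supports in $[0.7,0.8]$. Since $V_0=1$ on $[-0.4,0.4]$, the windows $W,V$ are smooth and admissible.

Take $q(x)=\sin^{2d_i}(\pi x)$ in \eqref{eq:F}, and let $x_i=\sin(\pi ab_{i-1})$. The integral of $|F|^2$ over $\{u\le b_{i-1}\}$ is at most $x_i^{4d_i}$, and its integral over $\{u\ge b_i\}$ is at most $N_{i+1}^{-2}$. The rest is carried by
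\[
Z_i=\{t\le a,\ b_i-N_i^{-1}\le u\le b_i\},\qquad|Z_i|\le N_i^{-1}.
\]
Choose $t_i<a$ with $t_i(b_{i-1}+b_i)/2>ab_{i-1}$. Integrating only over $t\ge t_i$ gives
\[
\int_{Z_i}|F|^2\ge c_iN_i^{-2i-1}e^{\kappa_id_i}x_i^{4d_i},
\]
where $c_i,\kappa_i>0$ depend only on $i$, $W$ and $\phi$.

Put $N_i=\exp(\kappa_id_i/(2i+2))$, so that the last bound equals $c_iN_ix_i^{4d_i}$. Choose the integers $d_i$ successively, so large that the earlier conditions on $N_i$ hold, that $c_iN_i\ge1$, and that $N_{i+1}^{-2}\le x_i^{4d_i}$. Then \eqref{eq:lower} gives $\eta_s\ge c(N_i/s)^{1/2}$ for $s=2d_i+1$, with $c$ independent of the sequence $(N_i)$. This exceeds $e^{\varepsilon_ss}$ if each $d_i$ is taken large enough.
\end{proof}

\subsection{Windows of Meyer type}

We begin with the extremal example. Near an endpoint of an interval, a polynomial of degree $s$ resolves distances of order $s^{-2}$. The variable $|\zeta_2|$ is largest at the outer corners of the tile, so localizing it there localizes both coordinates at once.

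\begin{proposition}\label{prop:corner}
Let the windows be of Meyer type and let $s\ge1$. There is a trigonometric polynomial $q$ of degree at most $(s-1)/2$ such that $F=wq$ is nonzero and has the following property. For every $K\ge1$ there is a set $Z_K\subseteq\{\frac1{16}\le t\le a,\ u\le b\}$ with
\[
|Z_K|\le CK^2s^{-4},\qquad\int_{\R^2\setminus Z_K}|F|^2\le CK^{-2}\|F\|_2^2 .
\]
\end{proposition}

\begin{proof}
We work on $\{\frac1{16}\le t\le a,\ u\le b\}$, which contains $\supp w$, and we set $r=(a-t)+(b-u)$. By piecewise analyticity, there are positive integers $\alpha_1,\alpha_2$ such that $W_0(t)\asymp(a-t)^{\alpha_1}$ near $a$ and $V(u)\asymp(b-u)^{\alpha_2}$ near $b$. In particular $w\le Cr^\gamma$, where $\gamma=\alpha_1+\alpha_2$.

The function
\[
y=1-\frac{\sin^2(\pi\zeta_2)}{\sin^2(\pi ab)}\in[0,1]
\]
is a trigonometric polynomial of degree one in $\zeta_2$. Since $ab<\frac12$, we have $y\asymp ab-tu\asymp r$. Write $y=\sin^2\theta$ with $0\le\theta\le\pi/2$, and define
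\[
q=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^{2\gamma+4},\qquad n=\Big\lceil\frac s{2\gamma+4}\Big\rceil .
\]
This is a polynomial in $y$ of degree $(\gamma+2)(n-1)\le(s-1)/2$. It satisfies $q\le C(n^2r)^{-\gamma-2}$, and $q\ge c$ where $r\le4c_1n^{-2}$, for a small constant $c_1$.

Integrating over the set where $a-t$ and $b-u$ lie in $[c_1n^{-2},2c_1n^{-2}]$ gives $\|F\|_2^2\ge cn^{-4\gamma-4}$. The set $Z_K=\{r\le Kn^{-2}\}$ has area at most $CK^2n^{-4}$, and
\[
\int_{\R^2\setminus Z_K}|F|^2\le Cn^{-4\gamma-8}\int_{Kn^{-2}}^\infty r^{-3}\,dr\le CK^{-2}n^{-4\gamma-4}.\qedhere
\]
\end{proof}

The next result shows that cancellation between overlapping tiles cannot produce anything essentially worse. We use the notation of Section~\ref{sub:tile}.

\begin{proposition}\label{prop:local}
Let the windows be of Meyer type and let $\|g\|_2=1$. Let $\tau$ be a tile with $n_\tau\ge1$, and set $n=\max\{2,n_\tau\}$. Then
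\[
\|\check G_\tau\|_1\le Cn^2\log^4n .
\]
Moreover, $G_\tau$ is Lipschitz with constant at most $n^C(1+\max_{\lambda\in\Delta_\tau}|y_\lambda|)$.
\end{proposition}

\begin{proof}
Write $G=G_\tau$. In this proof, $T$ denotes the image under $M_\tau$ of a triangle of $\mathcal T$ that meets $\supp w_\tau$. There are at most $C$ such triangles, and they cover $\supp G$. Let $v_\lambda^T$ be the holomorphic extension of $v_\lambda|_T$ given by Lemma~\ref{lem:geom}(iv), and let
\[
G^T=\sum_{\lambda\in\Delta_\tau}c_\lambda v_\lambda^Te_{y_\lambda}.
\]

\emph{Step 1: estimates on one triangle.} By \eqref{eq:plateau}, we can apply Lemma~\ref{lem:coef} to each neighbor of $\tau$. This gives $\sum_{\lambda\in\Delta_\tau}|c_\lambda|\le e^{Cn}$. It also gives a partition of $\Delta_\tau$ into at most $n$ sets $K_i$, together with points $y_i$ and numbers $r_i\ge\log n$, such that
\[
\sum_ir_i\le Cn\log n,\qquad|y_\lambda-y_i|\le Cr_i,\qquad|c_\lambda|\le e^{Cr_i}\quad(\lambda\in K_i).
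\]
Thus $G^T=\sum_iH_ie_{y_i}$, where $H_i=\sum_{\lambda\in K_i}c_\lambda v_\lambda^Te_{y_\lambda-y_i}$. Each $H_i$ is holomorphic and bounded by $e^{Cr_i}$ on the complex ball of radius $\rho$ about the centroid of $T$.

Let $P_i$ be the sum of the terms of degree less than $d_i=\lceil C_1r_i\rceil$ in the Taylor series of $H_i$ at the centroid. For a large constant $C_1$, we have
\[
|H_i-P_i|\le2^{1-d_i}e^{Cr_i}\le1/n
\]
on the concentric complex ball of radius $\rho/2$. The triangle $T^1$ lies in the concentric real disc of radius $\rho/4$. Cauchy's estimates and a fixed smooth cutoff therefore give $\|H_i-P_i\|_{A(T^1)}\le C/n$.

The function $P=\sum_iP_ie_{y_i}$ belongs to an exponential space of order $\nu=\lceil Cn\log n\rceil$, and $\|G^T-P\|_{A(T^1)}\le C$. In particular, $\|P\|_{L^2(T)}\le\|G\|_2+C\le C$. Setting $\delta=\nu^{-2}$, we conclude from Lemma~\ref{lem:triangle}(i) and (ii) that
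\begin{equation}\label{eq:step1}
\|G^T\|_{L^2(T^\delta)}\le C,\qquad\|G\|_{A(T)}\le C\nu^2 .
\end{equation}
It remains to glue these estimates. The indicator of a triangle has a non-integrable Fourier transform, so we first confine $\check G$ to a set of polynomial area.

\emph{Step 2: separating distant groups.} Fix a function $\chi_*\colon\R\to[0,1]$ of Gevrey class $2$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. The cutoff $\chi=\prod_i\chi_*(\beta_i/\delta)$ equals $1$ on $T$ and is supported in $T^\delta$. The derivatives of order $l$ of $\chi v_\lambda^T$ are bounded by $C(C/\delta)^l(l!)^2$. Hence its inverse Fourier transform $\phi_\lambda$ satisfies $|\phi_\lambda(x)|\le C\exp(-c\sqrt{\delta|x|})$. For $R=C_2n^2/\delta$, with a large constant $C_2$, it follows that
\begin{equation}\label{eq:far}
\sum_{\lambda\in\Delta_\tau}|c_\lambda|\int_{|x|\ge R}(1+|x|)^2|\phi_\lambda(x)|\,dx\le1 .
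\end{equation}

Let $U_i$ be the connected components of the union of the open discs $B(y_\lambda,R)$. They have diameter at most $2nR\le n^C$. Choose $z_i\in U_i$ among the points $y_\lambda$, and write
\[
G=\sum_ie_{z_i}G_i,\qquad G_i=\sum_{y_\lambda\in U_i}c_\lambda v_\lambda e_{y_\lambda-z_i}.
\]
This decomposition does not depend on $T$. Each $G_i$ is continuous on $\R^2$ and supported in $M_\tau(\supp w_\tau)$.

Let $h_i=\sum_{y_\lambda\in U_i}c_\lambda\phi_\lambda(\cdot-y_\lambda)$ and $h=\sum_ih_i$. Then $\hat h=\chi G^T$, so $\|h\|_2\le C$ by \eqref{eq:step1}. Splitting each $\phi_\lambda$ into its parts on $\{|x|<R\}$ and $\{|x|\ge R\}$ gives $h_i=h_i'+h_i''$. Since $h_i'$ vanishes outside $U_i$,
\[
h_i'=1_{U_i}\Big(h-\sum_lh_l''\Big).
\]
By \eqref{eq:far}, $\|h_i'\|_1\le C|U_i|^{1/2}+1$. Using \eqref{eq:far} once more for $h_i''$, we obtain
\[
\int(1+|x-z_i|)^2|h_i(x)|\,dx\le n^C .
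\]
Since $\hat h_i=e_{z_i}G_i$ on $T$, this proves that
\begin{equation}\label{eq:C2}
\|G_i\|_{C^2(T)}\le n^C\qquad\text{for all $i$ and $T$.}
\end{equation}
The Lipschitz bound for $G$ follows.

\emph{Step 3: the tail.} Since $G_i$ is continuous, its distributional gradient is its piecewise gradient. By \eqref{eq:C2}, this gradient is bounded and piecewise Lipschitz, with constants $n^C$. Its jumps lie on at most $C$ segments of bounded length. Therefore
\[
\|\nabla G_i(\cdot+z)-\nabla G_i\|_2^2\le n^C\min\{|z|,1\}.
\]
Integrating against $|z|^{-5/2}dz$ and using Plancherel's theorem, we get $\int|x|^{5/2}|\check G_i(x)|^2dx\le n^C$. The Cauchy--Schwarz inequality now gives $\int_{|x|>R'}|\check G_i|\le n^C(R')^{-1/4}$ for all $R'>0$. Take for $R'$ a large power of $n$, and let $U=\bigcup_iB(z_i,R')$. Then
\begin{equation}\label{eq:tail}
|U|\le n^C,\qquad\int_{\R^2\setminus U}|\check G|\le1 .
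\end{equation}

\emph{Step 4: gluing.} Let $\Gamma_i$ be the parallelogram spanned by the two sides of $T$ at the vertex where $\beta_i=1$. By \eqref{eq:pou}, $1_T=\sum_i\chi_i1_{\Gamma_i}$. In suitable coordinates, $|\check 1_{\Gamma_i}|$ is the modulus of a product of two sinc functions. Hence
\[
\|\check 1_T\|_{1+\varepsilon}\le C\varepsilon^{-2},\qquad0<\varepsilon\le1 .
\]
By \eqref{eq:step1}, $G=\sum_T1_T\hat f_T$ almost everywhere, for functions $f_T$ with $\|f_T\|_1\le C\nu^2$. Young's inequality gives $\|\check G\|_{1+\varepsilon}\le C\varepsilon^{-2}\nu^2$. Taking $\varepsilon=1/\log_2n$, we find
\[
\int_U|\check G|\le|U|^{\varepsilon/(1+\varepsilon)}\|\check G\|_{1+\varepsilon}\le C\nu^2\log^2n\le Cn^2\log^4n .
\]
Together with \eqref{eq:tail}, this is the required estimate.
\end{proof}

\begin{theorem}\label{thm:main}
For windows of Meyer type and all $s\ge1$,
\[
c\,s^{3/2}\le\eta_s\le C\,s^{3/2}\log^4(2s).
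\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:lower} and Proposition~\ref{prop:corner}, with $K$ a large constant. For the upper bound, let $\|g\|_2=1$. Since $n_\tau\le s$ and $\sum_\tau n_\tau\le Cs$, estimate \eqref{eq:upper} and Proposition~\ref{prop:local} give
\[
\|Dg\|_1\le C\log^4(2s)\sum_\tau n_\tau^2\le Cs^2\log^4(2s).\qedhere
\]
\end{proof}

\section{Comparing the sample complexities of two densities}\label{sec:rip}

In this section the windows are of Meyer type, $J\ge1$, and $2\le s\le2^J$. Let $\Sigma_{s,J}$ be the set of linear combinations of at most $s$ shearlets with scale at most $J$ and center in $[0,1]^2$. Their Fourier transforms are supported in the square $\Xi_J$.

We draw frequencies $\Omega=(\xi^{(1)},\dots,\xi^{(m)})$ independently from a positive probability density $p$ on $\Xi_J$. Weighting the samples as in \cite{KNW}, we set
\[
\|g\|_\Omega^2=\frac1m\sum_{l=1}^m\frac{|\hat g(\xi^{(l)})|^2}{p(\xi^{(l)})}.
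\]
The restricted isometry property then reads
\begin{equation}\label{eq:rip}
\tfrac12\|g\|_2^2\le\|g\|_\Omega^2\le\tfrac32\|g\|_2^2,\qquad g\in\Sigma_{s,J}.
\end{equation}
It implies that the samples stably determine every element of $\Sigma_{\lfloor s/2\rfloor,J}$.

We compare two densities. The first is the one prescribed by the local coherence bound of \cite{AFG}:
\[
p_{\rm coh}(\xi)=c_J\,(1+\|\xi\|_\infty)^{-3/2},\qquad c_J\asymp2^{-J}.
\]
For the second, let $\mathcal Y_s$ be the set of all cells of depth $L=\lceil2\log_2s\rceil$ of the triangles of $\mathcal T$ in $\Xi_J$. We give all cells the same probability:
\[
p_s=\frac1{\#\mathcal Y_s}\sum_{Y\in\mathcal Y_s}\frac{1_Y}{|Y|}.
\]
Both upper bounds will follow from one lemma.

\begin{lemma}\label{lem:rip}
Let $\mathcal Y$ be a finite family of convex polygons with disjoint interiors and union $\Xi_J$, each containing a disc of radius $2^{-CJ}$. Suppose that $p\ge c/(\#\mathcal Y\,|Y|)$ on each $Y\in\mathcal Y$. Suppose also that, for some $1\le B\le2^{CJ}$,
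\[
\sum_{Y\in\mathcal Y}|Y|^{1/2}\|\hat g\|_{A(Y)}\le\sqrt B\,\|g\|_2,\qquad g\in\Sigma_{s,J}.
\]
If $m\ge C'B\,\#\mathcal Y\,J^3$, where $C'$ depends only on $C$, $c$ and the windows, then \eqref{eq:rip} holds with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $g\in\Sigma_{s,J}$ with $\|g\|_2=1$. We have $\hat g=\sum_\tau|\det M_\tau|^{1/2}w_\tau\cdot(G_\tau\circ M_\tau)$, and $|y_\lambda|\le C4^J$ in \eqref{eq:G}. By Proposition~\ref{prop:local}, $\hat g$ is Lipschitz with constant $2^{CJ}$.

Let $\varepsilon=2^{-C_1J}$, with $C_1$ large. For $\xi$ in the interior of $Y$, let $[\xi]$ be a nearest point of $Y\cap\varepsilon\Z^2$. Shrinking the inscribed disc towards $\xi$ until its radius is $\varepsilon$ shows that $|\xi-[\xi]|\le2^{CJ}\varepsilon$.

Choose $h_Y$ with $\hat h_Y=\hat g$ on $Y$ and $\|h_Y\|_1\le2\|\hat g\|_{A(Y)}\le2^{CJ}$. The function $x\mapsto e_x([\xi])$ is $\varepsilon^{-1}\Z^2$-periodic and $C4^J$-Lipschitz. In the integral defining $\hat h_Y([\xi])$, we reduce $x$ modulo the period and round it to the grid $\mathcal X=\varepsilon\Z^2\cap[0,\varepsilon^{-1}]^2$. This gives coefficients $z_{Y,x}$ with $\sum_x|z_{Y,x}|\le\|h_Y\|_1$ such that, for almost every $\xi\in Y$,
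\[
\Big|\hat g(\xi)-\sum_{x\in\mathcal X}z_{Y,x}e_x([\xi])\Big|\le2^{CJ}\varepsilon .
\]
Since $1/p\le2^{CJ}$, for large $C_1$ the function $\hat g/\sqrt p$ is almost everywhere within $0.01$ of a linear combination $f$ of the functions
\[
X_{Y,x}(\xi)=\frac{1_Y(\xi)\,e_x([\xi])}{\sqrt{\#\mathcal Y\,|Y|\,p(\xi)}} .
\]
These functions are independent of $g$ and bounded by $C$, and there are at most $2^{CJ}$ of them. The coefficients of $f$ have $\ell^1$ norm at most $2\sqrt{B\,\#\mathcal Y}$, and $0.99\le\|f\|_{L^2(p)}\le1.01$.

We apply Theorem~\ref{thm:bdjr} with a small absolute constant $\delta$. With probability at least $0.9$, the empirical mean of $|f|^2$ is within $\frac14$ of its expectation, simultaneously for all such $f$. Then $0.84\le\|g\|_\Omega\le1.14$, which implies \eqref{eq:rip}.
\end{proof}

\begin{theorem}\label{thm:rip}
Let the windows be of Meyer type, and let $2\le s\le2^J$.
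\begin{enumerate}
\item[(i)] If $p=p_{\rm coh}$ and $m\ge Cs^42^JJ^{11}$, then \eqref{eq:rip} holds with probability at least $0.9$.
\item[(ii)] There is $g\in\Sigma_{s,J}$ with $\|g\|_2=1$ and the following property. If $p=p_{\rm coh}$, $0<\varepsilon<1$ and $m\le c\,\varepsilon^2s^42^J$, then $\|g\|_\Omega\le\varepsilon$ with probability at least $0.9$.
\item[(iii)] If the windows are rational, $p=p_s$ and $m\ge Cs2^JJ^9$, then \eqref{eq:rip} holds with probability at least $0.9$.
\item[(iv)] For any $m<s2^{J-1}$ frequencies, the Fourier transform of some nonzero $g\in\Sigma_{s,J}$ vanishes at all of them.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathcal Y$ consist of the triangles of $\mathcal T$ in $\Xi_J$. If $T$ meets $\supp w_\tau$, then $|T|\asymp|\det M_\tau|^{-1}\asymp(1+\|\xi\|_\infty)^{3/2}$ for $\xi\in T$. Hence $p_{\rm coh}$ satisfies the hypothesis of Lemma~\ref{lem:rip}. By Lemma~\ref{lem:geom}(iv), $\sum_T|T|^{1/2}\|\hat\psi_\lambda\|_{A(T)}\le C$ for every $\lambda$. The frame expansion of $g$ then gives
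\[
\sum_T|T|^{1/2}\|\hat g\|_{A(T)}\le C\|Dg\|_1\le C\eta_s\sqrt s\,\|g\|_2 .
\]
By Theorem~\ref{thm:main}, Lemma~\ref{lem:rip} applies with $B=Cs^4J^8$ and $\#\mathcal Y\asymp2^J$.

(ii) Take $\tau=(J,0,1)$ and $q$ as in Proposition~\ref{prop:corner}, and let $g=g_q/\|g_q\|_2$. The centers involved are $(0,2^{-J}k)$ with $0\le k<s$, so $g\in\Sigma_{s,J}$. For $K=C/\varepsilon$, the set $Z=M_\tau^{-1}Z_K$ satisfies
\[
\int_{\R^2\setminus Z}|\hat g|^2\le\frac{\varepsilon^2}{20},\qquad\int_Zp_{\rm coh}\le C2^{-4J}2^{3J}|Z_K|\le\frac C{\varepsilon^2s^42^J}.
\]
If $c$ is small, then with probability at least $0.95$ no sample falls in $Z$. The samples outside $Z$ contribute at most $\varepsilon^2/20$ to the expectation of $\|g\|_\Omega^2$. By Markov's inequality, their contribution is at most $\varepsilon^2$ with probability at least $0.95$.

(iii) Let $g\in\Sigma_{s,J}$. Let $s_T$ count the shearlets in its expansion whose Fourier support meets $T\in\mathcal T$, so that $\sum_Ts_T\le Cs$. By Lemma~\ref{lem:geom}(v), $Q_T\hat g$ agrees on $T$ with an element of an exponential space whose order and dimension are both at most $Cs_T$. Since $2^{-L}\le s^{-2}$, Lemma~\ref{lem:triangle}(i) and (iii) give
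\[
|Y|^{1/2}\|\hat g\|_{A(Y)}\le C\sqrt{s_T}\,\|\hat g\|_{L^2(T)}
\]
for each cell $Y$ of $T$. Summing and using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{Y\in\mathcal Y_s}|Y|^{1/2}\|\hat g\|_{A(Y)}\le CL^2\sqrt s\,\|g\|_2 .
\]
Each cell contains a translate of $\pm2^{-L}T$, and hence a disc of radius $2^{-CJ}$. Lemma~\ref{lem:rip} applies with $B=CsL^4$ and $\#\mathcal Y_s\le C2^JL^2$, where $L\le2J$.

(iv) The tiles $(J,\ell,1)$ with $\ell$ even and $|\ell|<2^J$ have disjoint supports, and there are at least $2^{J-1}$ of them. One of these supports, say that of $w_\tau$, contains fewer than $s$ of the frequencies. The shearlets $\psi_{\tau,(k,0)}$, $0\le k<s$, are linearly independent and centered in $[0,1]^2$. Some nonzero combination of them satisfies the resulting system of fewer than $s$ homogeneous equations.
\end{proof}

\begin{remark}
In (ii), the samples of $g$ and of $0$ agree up to noise of size $\varepsilon$, so the obstruction applies to every reconstruction method. It concerns signals on $\R^2$ that are synthesized from $s$ shearlets, which is the model behind \eqref{eq:eta} and \eqref{eq:rip}. It is not a lower bound for signals whose analysis coefficients $Dg$ are $s$-sparse, nor for cartoon-like images.
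\end{remark}

\section{Conclusions}

For the frames considered here, the conditioning of finite subfamilies does not determine the localization factor. The lower frame bounds are always exponentially small, whereas $\eta_s$ grows like $s^{3/2}$ for windows of Meyer type and almost exponentially for some $C^\infty$ windows. For windows of Meyer type, the growth comes from spectra concentrated at the corners of a tile. Local coherence involves one shearlet at a time and does not detect this concentration. For rational windows, the density it prescribes therefore loses a factor $s^3$, up to logarithms, in the restricted isometry property.

Several points remain open. We have not removed the factor $\log^4(2s)$ from Theorem~\ref{thm:main}. The best exponent over all admissible windows lies between $1/4$ and $3/2$, and we do not know its value. Theorem~\ref{thm:rip}(iii) is proved only for rational windows. Finally, our upper bounds use the flat top of $V$, and our results do not cover compactly supported or undecimated digital shearlets.

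\appendix

\section{Published results used in the proofs}

\begin{theorem}[Tur\'an--Nazarov inequality \cite{Naz}]\label{thm:naz}
Let $q(t)=\sum_{l=1}^nc_le^{2\pi ik_lt}$ with distinct integers $k_l$, and let $S\subseteq\R/\Z$ have positive measure. Then, with an absolute constant $C$,
\[
\sum_l|c_l|\le(C/|S|)^{n-1}\sup_S|q| .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.3]{Erd}, see also \cite{Kos}}]\label{thm:kos}
Let $f(t)=\sum_{l=1}^nc_le^{i\lambda_lt}$ with real $\lambda_l$. Then
\[
\sup_{[0,1]}|f|\le\frac{\pi n}2\|f\|_{L^2[0,1]} .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{BDJR}}]\label{thm:bdjr}
There are absolute constants $\kappa,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\C^N$ whose coordinates are bounded by $K$. Let $\mathcal F\subseteq\{z\in\C^N:\|z\|_1\le\sqrt S\}$ and $0<\delta<\kappa$, and suppose that
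\[
m\ge c_0K^2\delta^{-2}S\log(eN)\log^2(SK^2/\delta).
\]
Then, with probability at least $1-2\exp(-\delta^2m/(SK^2))$,
\[
\sup_{z\in\mathcal F}\Big|\frac1m\sum_{l=1}^m|\langle z,X_l\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{z\in\mathcal F}\mathbb E|\langle z,X\rangle|^2\Big).
\]
\end{theorem}

\section{Geometry of the frequency tiling}\label{app:geom}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
(i) Let $\mathcal L_\tau$ be the line $\xi_2=2^{-j}\ell\xi_1$, with the coordinates exchanged if $\iota=2$. Then
\begin{equation}\label{eq:norm}
|M_\tau\xi|\asymp4^{-j}|\xi|+2^{-j}\operatorname{dist}(\xi,\mathcal L_\tau).
\end{equation}
On $\supp w_\tau$ we have $4^j/16\le\|\xi\|_\infty\le4^j/2$, and $\xi$ makes an angle $O(2^{-j})$ with $\mathcal L_\tau$. So neighbors have scales differing by at most one, and their lines make an angle $O(2^{-j})$. Distinct lines of scale $j$ make an angle at least $c2^{-j}$. Both claims follow, with absolute constants. The only neighbors of $o$ are $o$ itself and tiles of scale $0$.

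(ii) The partition identities force $W=1$ on $\{\frac18\le\|\xi\|_\infty\le\frac14\}$ and $V=1$ on $[-(1-b),1-b]$. We take $\Pi_\tau=[\frac18,\frac18+\sigma]\times[0,\sigma]$, with $[-\sigma,0]$ as the second factor when $\ell=2^j$. For the coarse tile we take $\Pi_o=[0,\sigma]^2$.

(iii) The radial factor is $W(4^{-j}M_\tau^{-1}\zeta)$, and $\|4^{-j}M_\tau^{-1}\|\le C$. The angular factor is $V(\zeta_2/\zeta_1)$, except for a boundary tile in the cone $|\xi_2|>|\xi_1|$, where it is $V(\zeta_2/(4^{-j}\xi_2))$. On the support, the denominators have modulus at least $\frac1{16}$. For a boundary tile, both expressions equal $1$ near the diagonal along which they are joined.

(iv) Let $Z=\{\frac18\le\zeta_1\le\frac12,\ 0\le\zeta_2\le\zeta_1\}$. For $j\ge0$, the corona $4^j/8\le\|\xi\|_\infty\le4^j/2$ is the union of the $8\cdot2^j$ trapezoids $\pm M_{j,\ell,\iota}^{-1}Z$, with $-2^j\le\ell<2^j$ and $\iota=1,2$. Here $M_{j,-2^j,2}$ is defined by the same formula as the other matrices. Pulled back to $Z$, each window is either zero or one of the five functions
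\[
W_0(\zeta_1)V(\zeta_2/\zeta_1-i)\quad(i=0,1),\qquad W_0(\zeta_1/4)V(2\zeta_2/\zeta_1-i)\quad(i=0,1,2).
\]
These do not depend on $j$, $\ell$ or $\iota$. We cut $Z$ along the finitely many vertical lines and rays that correspond to their knots, and triangulate the pieces. On each closed triangle, all five functions extend holomorphically to a complex neighborhood. The square $\|\xi\|_\infty\le\frac18$ is treated in the same way, since all windows are constant on $\|\xi\|_\infty\le\frac1{16}$.

By \eqref{eq:norm}, if $\supp w_\tau$ meets one of the trapezoids, then $M_\tau M_{j,\ell,\iota}^{-1}$ and its inverse are bounded. This gives a uniform radius $\rho$. A further fixed subdivision of the finitely many model triangles gives the bound on the diameters.

(v) For rational windows, the functions on each model triangle are rational, with denominators that do not vanish on the triangle. We take for $Q_T$ the product of these denominators, transported to $T$. There are finitely many model triangles, so the bounds are uniform.
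\end{proof}

\end{document}
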